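\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\title{The Worst-Case Sample Exponent for\\ Blind Reconstruction of Binary Cyclic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind reconstruction, a receiver must find the length, the generator polynomial and the synchronization of an unknown cyclic code from a noisy bitstream. Yardi and Vijayakumaran gave an exponentially small lower bound on the divergence available to the zero-syndrome test for this problem. We study how far this guarantee can be improved by any method, with no limit on computation. Consider non-degenerate binary cyclic codes of even or odd length at most $n$ and rate at most $R+o(1)$, where $0<R<1$, on a binary symmetric channel with known crossover probability $0<p<1/2$. We show that the number of received bits needed in the worst case is exponential in $n$. Its exponent $E(R,p)$ is at most $(1-R)\ln\frac{1+(1-2p)^{-1/(1-R)}}{2}$, and zero-syndrome tests achieve this bound. For $R=1/2,3/4,5/6,\ldots$ and every $p$, codes of even length show that equality holds. For every fixed $R$ we prove that $E(R,p)=p^{\lceil 1/(2R)\rceil+o(1)}$ as $p\to0$. The order of the exponent thus jumps at the rates $1/2,1/4,1/6,\ldots$.
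\end{abstract}

\section{Introduction}

A receiver that intercepts a coded transmission has to identify the code before it can decode. This task is called blind reconstruction. For general linear codes, several versions of it are NP-hard~\cite{Val,BF}. A separate question is how much data must be intercepted when computation is free. Cluzeau and Tillich~\cite{CT} gave a lower bound on the number of noisy codewords required, and showed that this number is logarithmic in the length for LDPC codes. Singh, Krishnan and Yardi~\cite{SKY} recently approached code identification through subspace codes.

For cyclic codes of unknown length and synchronization, methods were proposed by Zhou et al.~\cite{Zhou} and by Yardi, Vijayakumaran and Kumar~\cite{YVK}. The zero-syndrome method of~\cite{YVK} guesses a length $n$, a synchronization, and a factor $f(X)$ of $X^n+1$. It then counts the received blocks that are divisible by $f(X)$. Let $P_0$ be the probability of divisibility under a correct guess, let $k=n-\deg f$, and put $\theta=1-2p$. Using Sullivan's subgroup--coset inequality~\cite{Sul}, Yardi and Vijayakumaran~\cite[Theorem~5 and Sec.~V-A]{YV} bounded the Kullback--Leibler divergence per block between a correct and an incorrect guess from below by
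\begin{equation}\label{eq:old}
2P_0^2\left(\frac{\theta^{k+1}}{1+\theta^{k+1}}\right)^2\ \text{nats}.
\end{equation}
At a fixed rate $R=k/n$ this is exponentially small in $n$, with exponent $(2+4R)p+O(p^2)$ (see Section~\ref{sec:zero}). The smallness could come from the analysis, from the test, or from the problem itself.

This paper separates these three causes. Let $E(R,p)$ be the exponent of the number of received bits that the best estimator needs for the worst cyclic code of rate at most $R+o(1)$ (Definition~\ref{def:E}). Our contributions are the following.
\begin{enumerate}[(1)]
\item We show that the divergence of the zero-syndrome test has exponent at most
\begin{equation}\label{eq:Phi}
\Phi(R,p)=(1-R)\ln\frac{1+\theta^{-1/(1-R)}}{2},
\end{equation}
which is $p+O(p^2)$ for fixed $R<1$ (Theorem~\ref{thm:zero}).
\item We prove that $0<E(R,p)\le\Phi(R,p)$, with equality for every $p$ when $1/(1-R)$ is an even integer (Theorem~\ref{thm:exact}). At these rates no method has a better worst-case exponent than zero-syndrome testing. The extremal codes have even length. They remain hard when the length and the synchronization are revealed.
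\item For every fixed $R$ and small $p$, we show that $E(R,p)$ lies between constant multiples of $p^t$ and $p^t\ln^2(1/p)$, where $t=\lceil 1/(2R)\rceil$ (Theorem~\ref{thm:stair}). At $R=1/(2t)$ the order is exactly $p^t$. For $R<1/2$ and small $p$, testing divisibility by the generator polynomial is therefore exponentially wasteful.
\end{enumerate}
We know of no earlier determination of this exponent, or of its order in $p$, at any rate in $(0,1)$. Our estimators compare all candidate codes and are not computationally efficient.

Several of the tools come from other work. Lemma~\ref{lem:holder} is a weight-enumerator analogue of a bound of Rao and Sprumont for transitive codes~\cite{RS}. The monotone structure of coset leaders is classical~\cite{HKL}. Bounding a statistical distance from below through an analytic function on a short arc is an idea from trace reconstruction and population recovery~\cite{DOS,NP,PSW}. Fourier analysis has been used to boost decoders of Reed--Muller and related codes~\cite{AS,PR}. We use it to pass from one noise level to another for a single code.

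\textit{Organization:} Section~\ref{sec:model} defines the sample exponent and reduces reconstruction to pairwise testing. Section~\ref{sec:zero} analyzes the zero-syndrome test. Section~\ref{sec:exact} constructs the hard codes, and Section~\ref{sec:stair} treats all rates at low noise. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\textit{Notation:} Vectors are in boldface, $|\bv|$ is the Hamming weight of $\bv$, and $\bv(X)$ is its polynomial. The weight enumerator of a set $T\subseteq\F^n$ is $W_T(x)=\sum_{\bv\in T}x^{|\bv|}$. Entropies are in nats, and $H_2$ is the binary entropy function. Throughout, $0<p<1/2$ and $\theta=1-2p$.

\section{System model and preliminaries}\label{sec:model}

We use the model of~\cite{YV}. Let $C(n,g)$ denote the binary cyclic code of length $n$ with generator polynomial $g(X)$. It is \emph{degenerate} if all its words have a common period that is a proper divisor of $n$. Equivalently, its check polynomial $(X^n+1)/g(X)$ has order less than $n$. Here the \emph{order} of a polynomial is the least $\nu\ge1$ for which it divides $X^\nu+1$.

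The transmitter concatenates independent uniform words of $C(n_0,g_0)$. They start at the positions congruent to $s_0$ modulo $n_0$, where $0\le s_0<n_0$. Each bit is flipped independently with probability $p$. The receiver observes positions $0,\ldots,N-1$.

\begin{definition}\label{def:E}
For $0<R<1$, let $\mathcal C(n,R)$ be the set of triples $(n_0,g_0,s_0)$ such that $n_0\le n$ and $C(n_0,g_0)$ is non-degenerate with dimension between $1$ and $Rn_0$. Let $N^*(n,R,p)$ be the least $N$ for which some estimator, knowing $n$, $R$ and $p$, recovers every triple in $\mathcal C(n,R)$ with probability at least $3/4$. The sample exponent is
\[
E(R,p)=\lim_{R'\downarrow R}\ \limsup_{n\to\infty}\frac1n\ln N^*(n,R',p).
\]
\end{definition}

The limit exists by monotonicity, and $E$ is nondecreasing in $R$. The slack in the rate lets our examples meet the non-degeneracy assumption of~\cite{YV}. Our upper bounds do not use that assumption.

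Let $\pi$ be the law of the error vector $\be\in\F^n$. For $T\subseteq\F^n$, let $P_T$ be the law of $\bw+\be$, where $\bw$ is uniform on $T$. For a linear code $C$ of redundancy $r$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\pi(C+\bv)=2^{-r}\sum_{\bh\in C^\perp}(-1)^{\bh\cdot\bv}\theta^{|\bh|}\le\pi(C).
\end{equation}
We compare distributions by
\[
\Hel^2(P,Q)=\frac12\sum\big(\sqrt P-\sqrt Q\big)^2,\qquad
\Delta(P,Q)=\frac12\sum\frac{(P-Q)^2}{P+Q}.
\]
Both satisfy the data-processing inequality, $\Hel$ is a metric, and $\Hel^2\ge\Delta/2$. We also use two standard facts about $M$ independent samples. The likelihood ratio test errs with probability at most $\exp(-M\Hel^2)$ under either hypothesis. The squared total variation distance between the two product laws is at most $2M\Hel^2$.

\begin{lemma}\label{lem:holder}
A cyclic code $C$ of length $n$ and dimension $k\ge1$ satisfies $W_C(x)\le(1+x^{n/k})^k$ for all $x>0$.
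\end{lemma}
\begin{IEEEproof}
Let $I_1,\ldots,I_n$ be the cyclic intervals of $k$ coordinates. Each is an information set, and each coordinate lies in $k$ of them. By H\"older's inequality,
\[
W_C(x)=\sum_{\bc\in C}\prod_{j=1}^n x^{|\bc_{I_j}|/k}
\le\prod_{j=1}^n\Big(\sum_{\bc\in C}x^{n|\bc_{I_j}|/k}\Big)^{1/n}=(1+x^{n/k})^k.
\]
\end{IEEEproof}

The next result reduces the whole problem, including the unknown length and synchronization, to a statement about one block.

\begin{proposition}\label{prop:reduce}
Let $0<\delta\le1$. Suppose that $\Hel^2(P_C,P_V)\ge\delta$ for every code $C=C(n_0,g_0)$ occurring in $\mathcal C(n,R)$ and every subspace $V\not\subseteq C$ of $\F^{n_0}$. Then $N^*(n,R,p)\le 11n^3/\delta$. If the hypothesis holds for the two laws of the indicator of $\{\by\in C\}$, then the estimator needs only zero-syndrome indicators.
\end{proposition}
\begin{IEEEproof}
See Appendix~A.
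\end{IEEEproof}

If $\bv\in V\setminus C$, then translation by $\bv$ preserves $P_V$ and carries $P_C$ to $P_{C+\bv}$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\Hel^2(P_C,P_V)\ge\tfrac14\Hel^2(P_C,P_{C+\bv})\ge\tfrac18\Delta(P_C,P_{C+\bv}).
\end{equation}

\section{The divergence of the zero-syndrome test}\label{sec:zero}

Whatever length and synchronization are guessed, a noise-free block is uniform on some subspace $V$. If $V\subseteq C(n,f)$, a zero syndrome has probability $P_0=\pi(C(n,f))$. The alternative is $V\not\subseteq C(n,f)$. This is also the only property of an incorrect guess that is used in the proof of~\cite[Theorem~5]{YV}.

\begin{theorem}\label{thm:zero}
Let $f(X)$ be a factor of $X^n+1$ of degree $r\ge1$ and order $\nu$. Put $C=C(n,f)$, $R=1-r/n$ and $b=n/r$. For every subspace $V\not\subseteq C$,
\begin{equation}\label{eq:gap}
P_V(C)\le\pi(C)-\tfrac12\,\theta^{(n+n/\nu)/2}.
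\end{equation}
Moreover, the laws of the zero-syndrome indicator under $P_C$ and $P_V$ satisfy
\begin{equation}\label{eq:zerohel}
\Hel^2\ge\frac{\theta^b}{32}\exp\big(-n\Phi(R,p)\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\bv\notin C$ and let $\bh$ be uniform on $\{\bh\in C^\perp:\bh\cdot\bv=1\}$, a set of size $2^{r-1}$. By (\ref{eq:poisson}) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\pi(C)-\pi(C+\bv)=\Ex\,\theta^{|\bh|}\ge\theta^{\Ex|\bh|}.
\end{equation}
The functional $\bh\mapsto h_i$ is nonzero on $C^\perp$, since $f(X)$ does not divide $X^i$. So $h_i$ is a fair bit unless this functional equals $\bh\mapsto\bh\cdot\bv$. They are equal exactly when $X^i\equiv\bv(X)\pmod{f(X)}$, which holds for at most $n/\nu$ indices $i$. Hence $\Ex|\bh|\le(n+n/\nu)/2$. At least half of $V$ lies outside $C$, so averaging $\pi(C+\bv)$ over $\bv\in V$ gives (\ref{eq:gap}).

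Lemma~\ref{lem:holder}, applied to $C^\perp$, gives
\begin{equation}\label{eq:P0}
\pi(C)=2^{-r}W_{C^\perp}(\theta)\le\Big(\frac{1+\theta^b}{2}\Big)^r.
\end{equation}
Bernoulli laws with parameters $\alpha\ge\alpha'$ have $\Hel^2\ge\frac12(\sqrt\alpha-\sqrt{\alpha'})^2\ge(\alpha-\alpha')^2/(8\alpha)$. Since $\nu\ge r$, we obtain
\[
\Hel^2\ge\frac{\theta^{n+b}}{32\,\pi(C)}\ge\frac{\theta^b}{32}\Big(\frac{2\theta^b}{1+\theta^b}\Big)^r,
\]
which is (\ref{eq:zerohel}).
\end{IEEEproof}

\begin{example}
Let the true code be a cyclic Hamming code, let $n$ and $f=g_0$ be guessed correctly, and let the synchronization be off by one bit. Then $V$ is spanned by $C$ and a unit vector. We have $\nu=n$, and all nonzero dual words have weight $(n+1)/2$. Thus (\ref{eq:gap}) is an equality. \hfill$\square$
\end{example}

The Kullback--Leibler divergence is at least $2\Hel^2$, so (\ref{eq:zerohel}) can be compared directly with (\ref{eq:old}). Fix $R$ and let $p\to0$. From $P_0\ge(1-p)^n$ and (\ref{eq:P0}) we get $-\frac1n\ln P_0=p+O(p^2)$. The exponent of (\ref{eq:old}) is therefore $(2+4R)p+O(p^2)$, whereas
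\begin{equation}\label{eq:expand}
\Phi(R,p)=\frac12\ln\frac1\theta+\frac1b\ln\cosh\Big(\frac b2\ln\frac1\theta\Big)=p+O(p^2).
\end{equation}

\section{Hard codes and the exact exponent}\label{sec:exact}

The hard instances are pairs of cyclic codes that differ in one parity check. The check is spread over many independent short blocks, and every block obscures it a little.

\begin{proposition}\label{prop:pairs}
In each case below, for all large $m$ in a suitable infinite arithmetic progression, there are two distinct non-degenerate cyclic codes of length $bm$ with the following property. Any test that tells them apart with probability at least $3/4$ under each, even given $s_0=0$, needs at least $\mu^{-m}/4$ received bits.
\begin{enumerate}[(a)]
\item The integer $b\ge2$ is even, the rates are at most $1-1/b+O(1/m)$, and $\mu=2\theta^b/(1+\theta^b)$.
\item The integer $b\ge2$ is arbitrary, the rates are at most $1/b+O(1/m)$, and $\mu=\mu(b,p)<1$. If $b=2t$, then $\mu\le1-\binom{2t}{t}p^t(1-p)^t$. If $b$ is odd, then the length is odd.
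\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{example}
For $b=4$, the codes in (a) have length $4m$ and generator polynomials $X^m+1$ and $(X+1)(X^m+1)$. Telling them apart requires at least $\frac14\big((1+\theta^{-4})/2\big)^m$ bits. \hfill$\square$
\end{example}

\begin{theorem}\label{thm:exact}
For all $0<R<1$ and $0<p<1/2$ we have $0<E(R,p)\le\Phi(R,p)$. The upper bound is achieved by an estimator that uses only zero-syndrome indicators. If $1/(1-R)$ is an even integer, then
\[
E(R,p)=\Phi(R,p).
\]
\end{theorem}
\begin{IEEEproof}
The number $\exp\Phi(R,p)$ is the power mean of order $1/(1-R)$ of $1$ and $1/\theta$. Hence $\Phi$ is continuous and increasing in $R$. For $R<R'<1$, Theorem~\ref{thm:zero} lets us apply Proposition~\ref{prop:reduce} to $\mathcal C(n,R')$ with
\[
\delta=\tfrac1{32}\,\theta^{1/(1-R')}\exp\big(-n\Phi(R',p)\big).
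\]
Letting $R'\downarrow R$ gives the upper bound.

Proposition~\ref{prop:pairs}(b) with $b\ge1/R$ gives $E(R,p)\ge\frac1b\ln\frac1\mu>0$. If $b=1/(1-R)$ is even, part (a) gives $E(R,p)\ge\frac1b\ln\frac{1+\theta^b}{2\theta^b}=\Phi(R,p)$.
\end{IEEEproof}

For every fixed $R\in[1/2,1)$ it follows that $\Phi(1/2,p)\le E(R,p)\le\Phi(R,p)$. Hence $E(R,p)=p+O(p^2)$ as $p\to0$, and $E(R,p)=\ln(1/\theta)+O(1)$ as $p\to1/2$. In both limits the leading term does not depend on the rate.

\section{The order of the exponent at every rate}\label{sec:stair}

Consider a code of rate at most $R$. By (\ref{eq:poisson}) and (\ref{eq:P0}), a received block is divisible by its generator polynomial with probability at most $(1-p)^{(1-R)n}$, under any hypothesis. That test therefore needs at least a constant times $\exp((1-R)pn)$ blocks. We show that for $R<1/2$ and small $p$, exponentially fewer blocks suffice.

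The first ingredient bounds the distance between a noisy code and a noisy coset. It holds for every linear code. Fix a linear code $C\subset\F^n$ and $\bv\notin C$, and put $C'=C\cup(C+\bv)$. Define
\[
z=\frac p{1-p},\qquad S_{\be}(x)=\sum_{\bc\in C'}x^{|\be+\bc|-|\be|},\qquad L(x)=\Ex_{\be\sim\pi}\ln S_{\be}(x).
\]
Since $S_{\be}(z)=\pi(\be+C')/\pi(\be)$, the number $L(z)$ is the equivocation $H(\be\mid\be+C')$. Also, $|\be+\bc|-|\be|$ equals $|\bc|$ minus twice the size of the common support of $\be$ and $\bc$. So for $0<x\le1$, the sum $S_{\be}(x)$ is nondecreasing in each coordinate of $\be$.

\begin{proposition}\label{prop:sep}
Let $0<x\le1$ and $\ell>0$ satisfy $\rho:=z/x+\ell\le1/4$. Put
\begin{equation}\label{eq:A}
A=\max\Big\{3,\ \frac{\ln(11/\ell)}{\ln(1/(2\rho))}\Big\}.
\end{equation}
Then
\[
\Delta(P_C,P_{C+\bv})\ge\tfrac12\exp\big(-n\ell-2L(z)-4AL(x)\big).
\]
\end{proposition}
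\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The second ingredient controls the equivocation of cyclic codes. Let $\omega_C(p)$ be the least probability of error in estimating one coordinate of a uniform word of $C$ from the whole noisy word. For a cyclic code it is the same at every coordinate. Lemma~\ref{lem:holder} leads to a bound of order $p^{1/(2R)}$. The next result rounds this power up to an integer, uniformly in the length.

\begin{proposition}\label{prop:bit}
Let $0<R<1$ and $t=\lceil1/(2R)\rceil$. There is a constant $K=K(R)$ such that $\omega_C(p)\le Kp^t$ for every nonzero binary cyclic code $C$ of rate at most $R$ and every $p$.
\end{proposition}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{theorem}\label{thm:stair}
Let $0<R<1$ and $t=\lceil1/(2R)\rceil$. There are positive constants $c_1,c_2,p_*$, depending only on $R$, such that for all $p\le p_*$,
\[
c_1p^t\le E(R,p)\le c_2\,p^t\ln^2(1/p).
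\]
If $R=1/(2t)$, the factor $\ln^2(1/p)$ can be omitted.
\end{theorem}
\begin{IEEEproof}
Since $R\ge1/(2t)$, Proposition~\ref{prop:pairs}(b) gives
\[
E(R,p)\ge\frac1{2t}\binom{2t}{t}p^t(1-p)^t.
\]

For the upper bound, fix $R'\in(R,1)$ with $\lceil1/(2R')\rceil=t$. Let $C$ be a nonzero cyclic code of length $n_0\le n$ and rate at most $R'$, and let $\bv\notin C$. Apply Proposition~\ref{prop:sep} with $x=8z$ and $\ell=p^t$. For small $p$ this choice is admissible and $A=O(\ln(1/p))$.

Write $J(p)$ for $H(\be\mid\be+C')$ at noise level $p$. A coset of $C'$ consists of two cosets of $C$. Moreover, $H(\be\mid\be+C)$ is the entropy of a uniform word of $C$ given its noisy version. Subadditivity, Fano's inequality and Proposition~\ref{prop:bit} therefore give, for small $p$,
\[
J(p)\le\ln2+n_0H_2(\omega_C(p))\le\ln 2+n\,O\big(p^t\ln(1/p)\big).
\]
We have $L(z)=J(p)$. Put $p'=x/(1+x)$, so that $p\le p'\le16p$. Since $S_{\be}(x)$ is nondecreasing in $\be$, raising the noise level to $p'$ shows that $L(x)\le J(p')$. Hence
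\[
\Delta(P_C,P_{C+\bv})\ge c\,\exp\big(-n\,O(p^t\ln^2(1/p))\big),
\]
where $c>0$ depends only on $p$ and $R'$, and the implied constant only on $R'$. Now (\ref{eq:triangle}) and Proposition~\ref{prop:reduce} give the upper bound.

Finally let $R=1/(2t)$. Take $x=\sqrt z$ and $\ell=p^t$. For small $p$ we have $\rho\le2\sqrt z\le 1/4$, and $A$ is bounded in terms of $t$ alone. From $S_{\be}(z)\le S_{\be}(x)^2$ we get $L(z)\le2L(x)$. Put $\beta=2\sqrt{p(1-p)}$. By (\ref{eq:poisson}) at noise level $\beta/(1+\beta)$, we have $W_{C+\bv}(\beta)\le W_C(\beta)$. Jensen's inequality and Lemma~\ref{lem:holder} then give
\[
L(x)\le\ln\Ex S_{\be}(x)=\ln W_{C'}(\beta)\le\ln2+n\beta^{1/R'}.
\]
As before, $\limsup_n\frac1n\ln N^*(n,R',p)\le p^t+(4+4A)\beta^{1/R'}$. Letting $R'\downarrow R$ gives $E(R,p)\le p^t+(4+4A)(4p)^t$.
\end{IEEEproof}

The upper bound fails for general linear codes when $R<1/2$. Take the full space and the even-weight code on $\lfloor Rn\rfloor$ coordinates, and pad both with zeros. By Lemma~\ref{lem:product} with $B=\F$, telling them apart requires an exponent of at least $2R\ln(1/\theta)$. This is linear in $p$ at every rate.

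\section{Conclusion}\label{sec:end}

For small $p$, the exponent in the divergence bound of~\cite{YV} can be reduced from $(2+4R)p+O(p^2)$ to $p+O(p^2)$. At the rates $1/2,3/4,5/6,\ldots$ the improved exponent is the worst-case sample exponent of blind reconstruction itself, for every $p$. At a general rate the sample exponent has order $p^{\lceil1/(2R)\rceil}$ as $p\to0$, up to a factor $\ln^2(1/p)$.

We have not found the exact exponent at the remaining rates. If only odd lengths are allowed, our upper bounds still hold, and the exponent stays positive by Proposition~\ref{prop:pairs}(b). Our matching examples have even length, however, so the exponent may then be smaller.

\section*{Appendix A: Proof of Proposition~\ref{prop:reduce}}

For a triple $(n_0,g_0,s_0)$ of dimension $k_0$, let $\mathcal S$ be the space of all its noise-free two-sided streams. We first show that $\mathcal S$ determines the triple. Consider the nonzero finitely supported members of $\mathcal S$ whose first and last ones are as close together as possible. These are exactly the sequences $X^jg_0(X)$ with $(j-s_0)\bmod n_0\in\{0,\ldots,k_0-1\}$. They determine $g_0$ and the set of such $j$. Since $0<k_0<n_0$, the maximal runs of this set start exactly at $s_0+n_0\mathbb Z$. This determines $n_0$ and $s_0$.

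Take two distinct triples, with lengths $n_1,n_2$ and codes $C_1,C_2$. Label them so that $\mathcal S_2\not\subseteq\mathcal S_1$. On some codeword window of the first triple, the restriction of $\mathcal S_2$ is then a subspace $V\not\subseteq C_1$. The received block in this window has law $P_{C_1}$ under the first triple and $P_V$ under the second.

The same holds for all translates of the window by multiples of $2n_1n_2$. These translates are separated by at least $\max(n_1,n_2)$ positions. So no codeword of either triple meets two of them, and the received blocks are independent under both triples. The first $11n^3/\delta$ received bits contain $M=\lceil4n/\delta\rceil$ of these blocks. The likelihood ratio test on them errs with probability at most $\exp(-4n)$.

Run one such test for each pair of triples, and output the triple that wins all its tests. There are at most $n^22^n\le8^n$ triples. The true triple loses some test with probability at most $8^n\exp(-4n)<1/4$. For the last assertion, apply the same tests to the indicators of $\{\by\in C_1\}$. \hfill$\blacksquare$

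\section*{Appendix B: Proof of Proposition~\ref{prop:pairs}}

\begin{lemma}\label{lem:product}
Let $B$ be a linear code and $\lambda$ a nonzero linear functional on $B$. For a uniform $\bw\in B$ with noisy version $\by$, put $\gamma(\by)=\Ex[(-1)^{\lambda(\bw)}\mid\by]$ and $\mu=\Ex\gamma(\by)^2$. Let $C_2=B^m$, and let $C_1$ be its subcode defined by $\sum_i\lambda(\bw_i)=0$. Then $\Hel^2(P_{C_1},P_{C_2})\le\mu^m/2$.
\end{lemma}
\begin{IEEEproof}
The uniform law on $C_1$ has density $1+\prod_i(-1)^{\lambda(\bw_i)}$ with respect to the uniform law on $C_2$. Hence $P_{C_1}/P_{C_2}=1+\prod_i\gamma(\by_i)$, and the $\by_i$ are independent under $P_{C_2}$. Therefore $2\Hel^2\le\sum(P_{C_1}-P_{C_2})^2/P_{C_2}=\mu^m$.
\end{IEEEproof}

A test that succeeds with probability $3/4$ under both hypotheses requires total variation distance at least $1/2$. If $\Hel^2\le\mu^m/2$ per block, it must therefore see bits from at least $\mu^{-m}/4$ blocks. It remains to construct non-degenerate cyclic pairs with this bound. Put $n_0=bm$. We split a word $\bc$ into the $m$ short blocks $(c_i,c_{i+m},\ldots,c_{i+(b-1)m})$, for $0\le i<m$.

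\textit{Part (a) for $b\ge4$.} Let $B$ be the even-weight code of length $b$, and let $\lambda(\bw)=w_0+w_2+\cdots+w_{b-2}$. Then $C_2=C(n_0,X^m+1)$. If $\bc(X)=(X^m+1)\mathbf u(X)$, then $u_{i+jm}=\sum_{j'\le j}c_{i+j'm}$ for $0\le j\le b-2$. So, modulo $2$,
\[
\mathbf u(1)=\sum_{i,j}(b-1-j)c_{i+jm}=\sum_i\sum_{j\text{ even}}c_{i+jm}.
\]
Thus $C_1$ consists of the multiples of $(X+1)(X^m+1)$. This polynomial divides $X^{n_0}+1=(X^{n_0/2}+1)^2$, so $C_1$ is cyclic. Both codes have rate at most $1-1/b$. For $m\ge2$ both have dimension greater than $n_0/2$, so they are non-degenerate.

To compute $\mu$, put $a=(-1)^{y_0+y_2+\cdots}$ and $a'=(-1)^{y_1+y_3+\cdots}$. Fourier expansion gives
\[
P_B(\by)=2^{-b}(1+\theta^baa'),\qquad P_B(\by)\gamma(\by)=2^{-b}\theta^{b/2}(a+a').
\]
Only the $2^{b-1}$ vectors with $a=a'$ contribute to $\mu$, and we get $\mu=2\theta^b/(1+\theta^b)$. This computation is also valid for $b=2$.

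\textit{Part (b).} Let $B$ be the repetition code of length $b$ and let $\lambda(\bw)=w_0$. Since $p>0$, we have $\mu<1$. If $b=2t$, then $\gamma=0$ whenever exactly $t$ errors occur, which gives the stated bound on $\mu$.

The codes $C_2$ and $C_1$ are cyclic, with check polynomials $h_2=X^m+1$ and $h_1=h_2/(X+1)$. They are degenerate, so we enlarge them slightly. Take $m=3l$ with $l\equiv1\pmod{2b}$. Then $n_0$ is odd if $b$ is odd. Let $D$ be the cyclic code of length $n_0$ with check polynomial $\alpha(X)=X^{2b}+X^b+1$. We use the pair
\[
\widetilde C_i=\{\bc+\mathbf d:\bc\in C_i,\ \mathbf d\in D\},\qquad i=1,2.
\]
Their check polynomials are $\mathrm{lcm}(h_i,\alpha)$, and their dimensions are at most $m+2b$. Since $\alpha(1)\ne0$, the factor $X+1$ has different multiplicities in the two check polynomials. So the codes are distinct.

The order of $\alpha$ divides $3b$ and is at least $2b$, so it equals $3b$. Likewise $h_1$ and $h_2$ have order $m$. Both check polynomials thus have order $\mathrm{lcm}(3l,3b)=n_0$, and the codes are non-degenerate. Finally, adding an independent uniform word of $D$ turns $P_{C_i}$ into $P_{\widetilde C_i}$. By data processing, $\Hel^2(P_{\widetilde C_1},P_{\widetilde C_2})\le\mu^m/2$.

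\textit{Part (a) for $b=2$.} The repetition and even-weight codes of length $2$ coincide. So the pair from part (b) has $\mu=2\theta^2/(1+\theta^2)$ and rates at most $1/2+O(1/m)$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Proposition~\ref{prop:sep}}

Each coset of $C'$ contributes the square of a signed sum to $\Delta$, and this sum may cancel at the given noise level. The following Remez-type estimate limits such cancellation over an interval of noise levels.

\begin{lemma}\label{lem:remez}
Let $F$ be a polynomial with $F(0)=1$ and $|F|\le\Lambda$ on the closed unit disk. Let $I\subseteq[0,\rho]$ be an interval of length $\ell>0$, where $\rho\le1/4$. With $A$ as in (\ref{eq:A}), the mean of $|F|^2$ over $I$ is at least $\Lambda^{-2(A-1)}$.
\end{lemma}
\begin{IEEEproof}
Let $a$ range over the zeros of $F$ in the open unit disk, with multiplicity. Put $G_a(\zeta)=\ln|(1-\bar a\zeta)/(\zeta-a)|$, which is positive in the disk. Dividing $F$ by its Blaschke product and using the maximum principle, we get
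\[
\ln\Lambda-\ln|F(\zeta)|=U(\zeta)+\sum_aG_a(\zeta),
\]
where $U$ is nonnegative and harmonic in the open disk. We claim that the mean over $I$ of each term on the right is at most $A$ times its value at $0$.

The function $U$, and each $G_a$ with $|a|\ge2\rho$, is nonnegative and harmonic in $|\zeta|<2\rho$. On $I$, Harnack's inequality bounds it by three times its value at $0$. If $|a|<2\rho$, then $G_a(0)\ge\ln(1/(2\rho))$ and $G_a(\zeta)\le\ln(2/|\zeta-a|)$. The mean of this last function over $I$ is largest when $a$ is the midpoint of $I$. It then equals $1+\ln(4/\ell)\le\ln(11/\ell)$. This proves the claim.

Summing, the mean of $\ln\Lambda-\ln|F|$ over $I$ is at most $A\ln\Lambda$. Jensen's inequality finishes the proof.
\end{IEEEproof}

\textit{Step 1: a large set of good error vectors.} Put $\Lambda=\exp(2L(x))$. Call $\be$ \emph{good} if it is the unique word of minimum weight in $\be+C'$ and $S_{\be}(x)\le\Lambda$. Let $\mathcal G$ be the set of good vectors. We claim that
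\begin{equation}\label{eq:good}
\pi(\mathcal G)\ge\tfrac12\exp(-2L(z)).
\end{equation}

Define two weights by $w^\pm(\be)=\sum_{i=0}^{n-1}e_i(1\pm2^{-i-2})$. Each coset of $C'$ has a unique minimizer of $w^\pm$, and this minimizer has minimum Hamming weight. Let $\mathcal G^\pm$ be the set of these minimizers. The two weights break ties in opposite orders. So every member of $\mathcal G^+\cap\mathcal G^-$ is the unique word of minimum Hamming weight in its coset.

Both sets are closed under deleting ones. Indeed, suppose that the support of $\be'$ lies in that of $\be$, and that $\be''\in\be'+C'$ is lighter than $\be'$ for $w^\pm$. Then $\be+\be'+\be''\in\be+C'$ is lighter than $\be$.

Each of the two sets contains a most likely vector of every coset. Therefore
\[
\pi(\mathcal G^\pm)\ge\sum_{\be}\frac{\pi(\be)^2}{\pi(\be+C')}=\Ex\frac1{S_{\be}(z)}\ge\exp(-L(z)).
\]
The set $\{\be:S_{\be}(x)\le\Lambda\}$ is also closed under deleting ones. Since $\ln S_{\be}(x)\ge0$, Markov's inequality gives it probability at least $1/2$. By Harris's inequality~\cite{Har}, decreasing events are positively correlated under a product measure. Intersecting the three sets gives (\ref{eq:good}).

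\textit{Step 2: averaging over the noise level.} For $\be\in\mathcal G$ put
\[
F_{\be}(\zeta)=\sum_{\bc\in C}(x\zeta)^{|\be+\bc|-|\be|}-\sum_{\bc\in C+\bv}(x\zeta)^{|\be+\bc|-|\be|}.
\]
Because $\be$ is good, this is a polynomial with $F_{\be}(0)=1$ and $|F_{\be}|\le\Lambda$ on the unit disk.

Let $\zeta\in I=[z/x,\rho]$ and $z'=x\zeta$. Then $z\le z'\le z+\ell$ and $z'\le x/4$. Let $\pi'$ and $\Delta'$ be the noise law and the value of $\Delta(P_C,P_{C+\bv})$ at crossover probability $z'/(1+z')$. That channel is a degraded version of the original one, so $\Delta(P_C,P_{C+\bv})\ge\Delta'$. Also,
\[
\pi'(\be)=(z')^{|\be|}(1+z')^{-n}\ge\exp(-n\ell)\,\pi(\be).
\]
Grouping the received vectors by cosets of $C'$ gives
\[
\Delta'=\sum_{\be+C'}\frac{\big(\pi'(\be+C)-\pi'(\be+\bv+C)\big)^2}{\pi'(\be+C')}
\ge\sum_{\be\in\mathcal G}\pi'(\be)\frac{F_{\be}(\zeta)^2}{S_{\be}(z')},
\]
since distinct good vectors lie in distinct cosets. For good $\be$ we have $S_{\be}(z')\le S_{\be}(x)\le\Lambda$. Averaging over $\zeta\in I$ and applying Lemma~\ref{lem:remez}, we obtain
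\[
\Delta(P_C,P_{C+\bv})\ge\exp(-n\ell)\,\pi(\mathcal G)\,\Lambda^{-(2A-1)}.
\]
Together with (\ref{eq:good}) and $\Lambda\ge1$, this proves the proposition. \hfill$\blacksquare$

\section*{Appendix D: Proof of Proposition~\ref{prop:bit}}

We need a moment bound, which follows from the usual induction for Bonami's lemma~\cite[Ch.~9]{OD}.

\begin{lemma}\label{lem:moment}
Let $\be\sim\pi$ and $Q=\sum_Ta_T\prod_{j\in T}(e_j-p)$, where $T$ ranges over sets of coordinates and the $a_T$ are real. If $u\ge1$ is an integer with $2\cdot4^up\le1$, then $\Ex Q^{2u}\le(\sum_Ta_T^2)^u$.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be the difference of $e_j$ and an independent copy of it. Its odd moments vanish, and its even moments of positive order are at most $2p$. For real $a,a'$, Jensen's inequality gives
\[
\Ex\big(a+a'(e_j-p)\big)^{2u}\le\Ex(a+a'\xi)^{2u}
\le a^{2u}+\sum_{i=1}^u2p\binom{2u}{2i}a^{2u-2i}a'^{2i}\le(a^2+a'^2)^u.
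\]
Write $Q=Q_0+(e_j-p)Q_1$, where $Q_0$ and $Q_1$ do not involve $e_j$. Then
\[
\|Q\|_{2u}^2\le\|Q_0^2+Q_1^2\|_u\le\|Q_0\|_{2u}^2+\|Q_1\|_{2u}^2,
\]
and induction on the number of variables applies.
\end{IEEEproof}

\textit{Step 1: a decoder at a fixed noise level.} Since $1/(2R)>t-1$, we can fix $p_0\in(0,1/16]$, depending only on $R$, such that
\begin{equation}\label{eq:p0}
2(16p_0)^{1/(2R)}\le4^{-t-2}\sigma^{2(t-1)},\qquad\text{where }\sigma^2=p_0(1-p_0).
\end{equation}
Let $C$ have length $n$. Choose a minimum-weight leader in each coset of $C$, and decode by subtracting the leader. The difference $\bc\in C$ between the decoded and the transmitted word depends only on the error vector $\be$, and $|\be+\bc|\le|\be|$. At noise level $p_0$, the Bhattacharyya bound shows that each value $\bc$ occurs with probability at most $(2\sqrt{p_0})^{|\bc|}$. By Jensen's inequality and Lemma~\ref{lem:holder},
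\[
\Ex|\bc|\le\log_2\Ex\,2^{|\bc|}\le\log_2W_C(4\sqrt{p_0})\le2n(16p_0)^{1/(2R)}.
\]
So for some coordinate $i$, the error indicator $\varphi(\be)=c_i\in\{0,1\}$ has mean at most $2(16p_0)^{1/(2R)}$. Expand it in the orthonormal basis for noise level $p_0$:
\[
\varphi(\be)=\sum_T\widehat\varphi(T)\prod_{j\in T}\frac{e_j-p_0}{\sigma}.
\]
Parseval's identity and (\ref{eq:p0}) give
\begin{equation}\label{eq:parseval}
\sum_T\widehat\varphi(T)^2\le4^{-t-2}\sigma^{2(t-1)}\le1.
\end{equation}

\textit{Step 2: a decoder at smaller noise levels.} Let $p\le\sigma^2$. Put $\eta=(1-2p_0)/(1-2p)\in(0,1)$, and let $\be'$ have independent Bernoulli$((1-\eta)/2)$ coordinates. Given the received word $\by$, apply the decoder of Step~1 to $\by+\be'$. Output the value of coordinate $i$ that is more probable over $\be'$. This rule can err only if
\[
\psi(\be):=\Ex_{\be'}\varphi(\be+\be')\ge1/2.
\]
Given $\be$, the mean of coordinate $j$ of $\be+\be'$ is $p_0+\eta(e_j-p)$. Hence
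\[
\psi(\be)=\sum_Ta_T\prod_{j\in T}(e_j-p),\qquad a_T=\widehat\varphi(T)(\eta/\sigma)^{|T|}.
\]
Split $\psi=\psi_{<}+\psi_{\ge}$ according to whether $|T|<t$ or $|T|\ge t$, and let $\be\sim\pi$.

By orthogonality and (\ref{eq:parseval}),
\[
\Ex\psi_{\ge}^2\le\sum_{|T|\ge t}\widehat\varphi(T)^2(p/\sigma^2)^{|T|}\le(p/\sigma^2)^t.
\]
So $\mathbb P[|\psi_{\ge}|\ge1/4]\le16(p/\sigma^2)^t$.

For the other part, (\ref{eq:parseval}) gives $\sum_{|T|<t}a_T^2\le4^{-t-2}$. Let $u$ be the largest integer with $2\cdot4^up\le1$. Then $u\ge1$ and $4^{-u}<8p$. By Lemma~\ref{lem:moment} and Markov's inequality,
\[
\mathbb P[|\psi_{<}|\ge1/4]\le(16\cdot4^{-t-2})^u=4^{-tu}\le(8p)^t.
\]
Therefore $\omega_C(p)\le(16\sigma^{-2t}+8^t)p^t$ for $p\le\sigma^2$. For $p>\sigma^2$ the right side exceeds $1$, so the bound holds for all $p$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Val} A.~Valembois, ``Detection and recognition of a binary linear code,'' \emph{Discrete Appl. Math.}, vol.~111, pp.~199--218, 2001.
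\bibitem{BF} A.~Balatsoukas-Stimming and A.~Filos-Ratsikas, ``On the computational complexity of blind detection of binary linear codes,'' arXiv:1806.01050, 2018.
\bibitem{CT} M.~Cluzeau and J.-P.~Tillich, ``On the code reverse engineering problem,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{SKY} P.~Singh, P.~Krishnan, and A.~Yardi, ``Blind identification of channel codes: A subspace-coding approach,'' arXiv:2601.15903, 2026.
\bibitem{Zhou} J.~Zhou et al., ``Blind recognition of binary cyclic codes,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2013.
\bibitem{YVK} A.~Yardi, S.~Vijayakumaran, and A.~Kumar, ``Blind reconstruction of binary cyclic codes from unsynchronized bitstream,'' \emph{IEEE Trans. Commun.}, vol.~64, no.~7, pp.~2693--2706, 2016.
\bibitem{Sul} D.~Sullivan, ``A fundamental inequality between the probabilities of binary subgroups and cosets,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~1, pp.~91--94, 1967.
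\bibitem{YV} A.~D. Yardi and S.~Vijayakumaran, ``Properties of syndrome distribution for blind reconstruction of cyclic codes,'' arXiv:1710.02703, 2017.
\bibitem{RS} A.~Rao and O.~Sprumont, ``A criterion for decoding on the BSC,'' arXiv:2202.00240, 2022.
\bibitem{HKL} T.~Helleseth, T.~Kl{\o}ve, and V.~I. Levenshtein, ``Error-correction capability of binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{DOS} A.~De, R.~O'Donnell, and R.~Servedio, ``Optimal mean-based algorithms for trace reconstruction,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{NP} F.~Nazarov and Y.~Peres, ``Trace reconstruction with $\exp(O(n^{1/3}))$ samples,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017.
\bibitem{AS} E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023.
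\bibitem{PR} H.~D. Pfister and G.~Reeves, ``From symmetry to capacity: Nested codes on binary memoryless symmetric channels,'' arXiv:2504.15394, 2025.
\bibitem{Har} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
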